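# Limits of $H_2$ Design for Encrypted Control Systems When the Design Rule and Input Matrix Are Public

Claude

*Autonomous unpublished manuscript*

**Abstract.** In encrypted control with updatable keys, an eavesdropper must break one key per state sample. The security parameter can therefore be reduced when identification takes many samples. Teranishi and Kogiso maximized a lower bound on this number for a least squares attacker and obtained the $H_2$ optimal controller. This study determines how far their design can be improved when the attacker knows the input matrix and the design rule and may use any estimator. Consider $n$ states, $m<n$ inputs, and an acceptable mean square error $\gamma_c$. For plants $I+hA_c$ with a small sampling period $h$ and $A_c$ in a compact stabilizable set, an explicit attack breaks the $H_2$ controller with $O(h/\gamma_c)$ keys whenever $\gamma_c\le h^{2+\eta}$, for any fixed $\eta>0$. If the set has nonempty interior, a slightly randomized gain forces order $1/\gamma_c$ keys and saves at least $\log_2(1/h)-O(1)$ bits. Locally around any stabilizable plant, and as $\gamma_c\to0$, we find the exact trade-off between the number of keys and the mean excess $H_2$ cost, over all rules that at most double the optimal cost. In this limit, the best constant with which the published sample bound survives is $(1-m/n)^2$, and fast-sampled plants have a sharp threshold at excess cost $n^2\gamma_c$.

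## I. Introduction

Encrypted control lets an untrusted server evaluate a controller on ciphertexts [5]. The secret in such a system is usually the model rather than one signal value. The security notion of [2] reflects this by counting the work needed to identify the closed loop. If keys are renewed at every step and identification takes $N$ samples, the security parameter can be about $\log_2N$ bits smaller than with a fixed key. This notion has been applied to least squares attacks [1], [3] and to post-quantum schemes [4].

Teranishi and Kogiso [1] proposed the lower bound $n/[(N-1)\operatorname{tr}\Psi]$ on the mean square error per entry of least squares, where $\Psi$ is the closed-loop controllability Gramian. The $H_2$ optimal gain maximizes this bound, so performance and security appear to call for the same controller. The bound also looks very conservative. Under that gain, the asymptotic error of least squares is $\operatorname{tr}\Psi^{-1}/(nN)\ge m/(nN)$, however large $\operatorname{tr}\Psi$ is.

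Both observations treat the closed-loop matrix as an arbitrary unknown, as do the general identification bounds in [6]–[8]. By Kerckhoffs' principle, however, the attacker should be assumed to know how the system was designed. An optimal closed loop satisfies $mn$ equations, and it has $mn$ parameters that only white noise excites. We show that the equations can determine precisely these parameters.

This study considers an attacker who knows the design rule and the input matrix. The results are as follows.

1. On fast-sampled plants, a closed-form attack on the $H_2$ controller has error $O(h/N)$ once $N$ exceeds $h^{-1-\eta}$ (Theorem 1). This is the order of the bound in [1].
2. For $n^2\gamma_c\le1/160$, a randomized gain with relative excess cost at most $53n^2\gamma_c$ forces more than $3m^2/(8n^2\gamma_c)-6n$ samples. This holds for every estimator and every set of stabilizable plants containing a ball of radius $2\pi n\sqrt{\gamma_c}$ (Theorem 2).
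3. As $\gamma_c\to0$, a semidefinite program gives the locally optimal rule for each cost budget, and one attack is optimal against all rules within that budget (Theorems 3 and 4).
4. In the same limit, the sample bound of [1] holds up to the sharp factor $(1-m/n)^2$. On fast-sampled plants, $n^2\gamma_cN$ rises with the budget from order $h$ to $m^2$ and then to $mn$ (Theorem 5).

Extracting information from optimality goes back to inverse optimal control [9] and to cross-equation restrictions in econometrics [10]; see [11] for recent work on closed-loop inference. Control cost is traded against Fisher information in [12], and a gain is detuned to hide the cost function in [13]. Our proofs use the ideas of the constrained Cramér–Rao bound [14], the van Trees inequality [15], and Pinsker's pairing of a linear estimator with a Gaussian prior [16]. We know of no earlier result that quantifies how optimality of the gain reduces the sample identifying complexity, or what it costs to prevent this.

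Section II collects facts on the controller and on estimation. Section III defines the attack and the security level. Section IV proves the results, Section V evaluates them on an example, and Section VI concludes.

## II. Preliminaries

### A. Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Matrix spaces carry the Frobenius inner product, and linear maps between them are treated as matrices. The letters $c,C$ denote positive constants that may change from line to line.

For a stable matrix $A$, let $\Psi(A)=\sum_{j\ge0}A^j(A^j)^\top$ and $J(A)=\operatorname{tr}\Psi(A)$. Otherwise let $J(A)=\infty$. Each sublevel set of $J$ is compact, and $\|A^j\|$ decays geometrically and uniformly on it.

We use Gaussian hypercontractivity [17]: for $p\ge2$, the $L^p$ norm of a quadratic polynomial in jointly Gaussian variables is at most $p-1$ times its $L^2$ norm.

### B. Optimal $H_2$ controller

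As in [1], the closed loop is
$$x_{t+1}=Ax_t+w_t,\qquad A=A_p+BF,\tag{1}$$
where $x_0,w_0,w_1,\dots$ are independent $\mathcal N(0,\sigma^2I_n)$ vectors. Our attacks are scale invariant and our lower bounds allow $\sigma$ to be known, so we set $\sigma=1$.

Let $B$ have full column rank $m$, where $1\le m<n$, and put $k=n-m$. After an orthogonal change of state and a change of input,
$$B=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad B_\perp=\begin{bmatrix}I_k\\0\end{bmatrix}.$$
A *plant* is a matrix $A_p$ such that $(A_p,B)$ is stabilizable. Its unactuated rows are $\theta=B_\perp^\top A_p=[A_{11}\ A_{12}]$.

The pair $(A_{11},A_{12})$ is stabilizable by the Hautus test. Standard linear quadratic theory [18] gives unique matrices $X\succeq I$ and $L$, smooth in $\theta$, such that $M=A_{11}-A_{12}L$ is stable and
$$X=I+L^\top L+M^\top XM,\qquad L=A_{12}^\top XM.\tag{2}$$
Define
$$H=B_\perp-BL,\quad S=[L\ \ I],\quad V=S^\top(SS^\top)^{-1/2},$$
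$$A_*=H\theta,\quad \Psi_*=\Psi(A_*),\quad P=I+\theta^\top X\theta,\quad R=B^\top PB\succeq I.$$
Then $SH=0$, $\theta H=M$, and $HB_\perp^\top+BS=I$. The columns of $V$ are orthonormal.

**Lemma 1.** Let $F^*(A_p)=B^\top(A_*-A_p)$ and $J^*=\operatorname{tr}P$.

(a) The matrix $A_*=A_p+BF^*$ is stable. Every stabilizing gain $F=F^*+Z$ satisfies
$$J(A)-J^*=\operatorname{tr}(Z^\top RZ\,\Psi(A))\ge\|Z\|_F^2.\tag{3}$$

(b) $F^*(A_p+BY)=F^*(A_p)-Y$ for every $Y$. The derivative $\mathcal L$ of $F^*$ depends only on $\theta$, is surjective, and is given by
$$\mathcal L\Delta=-R^{-1}B^\top(P\Delta+\dot PA_*),\qquad \dot P=A_*^\top\dot PA_*+\Delta^\top PA_*+A_*^\top P\Delta.\tag{4}$$

(c) $V^\top A_*=0$ and $\Psi_*V=V$.

*Proof.* The nonzero eigenvalues of $H\theta$ are those of $M$. By (2), $H^\top PH=X$ and $B^\top PH=0$. Hence
$$P=I+A_*^\top PA_*,\qquad B^\top PA_*=0.$$
It follows that $P-A^\top PA=I-Z^\top RZ$. Multiplying by $\Psi(A)$ and taking traces gives (3).

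Feedback does not change $\theta$, which gives the first claim of (b) and $\mathcal L(BY)=-Y$. Differentiating the two displayed identities gives (4). Finally, $V^\top H=0$ and $\Psi_*=I+A_*\Psi_*A_*^\top$ give (c). ∎

### C. Estimation

The data are $x_{t_s},\dots,x_{t_f}$, with $N=t_f-t_s+1$ and $T=N-1$. All bounds below are uniform in $t_s$. The next two lemmas are standard, and we prove them in the form needed.

**Lemma 2.** Fix $n\le J_1<J_0$. Let $\check A$ be the least squares estimate if it exists and has cost at most $J_0$, and let $\check A=0$ otherwise. Uniformly over $J(A)\le J_1$, the error $e=\check A-A$ satisfies
$$\mathbb E\|e\|_F^4=O(T^{-2}),\qquad \mathbb E\|e-e_0\|_F^2=O(T^{-2}),\qquad e_0=\frac1T\sum_{t=t_s}^{t_f-1}w_tx_t^\top\Psi(A)^{-1}.$$
Moreover, $e_0$ has mean zero, and its covariance is the map $\Delta\mapsto T^{-1}\Delta\Psi(A)^{-1}$ up to $O(T^{-2})$.

*Proof.* The entries of $U_1=T^{-1}\sum w_tx_t^\top$ and $U_2=T^{-1}\sum x_tx_t^\top-\Psi(A)$ are Gaussian quadratic polynomials. Their second moments are $O(1/T)$ by geometric decay, so their $p$th moments are $O(T^{-p/2})$.

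When both matrices are below a small constant, $e=U_1(\Psi(A)+U_2)^{-1}=e_0+O(\|U_1\|\|U_2\|)$. The complementary event has probability $O(T^{-p})$ for every $p$, and $e$ is bounded. The last claim holds because $w_t$ is independent of the past. ∎

**Lemma 3 (van Trees).** Let $(\vartheta,y)$ have a density $p$ that is $C^1$ in $\vartheta$ and vanishes for $\vartheta$ outside a compact set. Suppose that $\mathcal J=\mathbb E[ss^\top]$ is finite and invertible, where $s=\nabla_\vartheta\log p$. For a $C^1$ function $\psi$ with mean Jacobian $\mathcal H$, every estimator satisfies
$$\mathbb E\|\hat\psi(y)-\psi(\vartheta)\|^2\ge\operatorname{tr}(\mathcal H\mathcal J^{-1}\mathcal H^\top).$$

*Proof.* We may assume that the left side is finite. Integration by parts in $\vartheta$ gives $\mathbb E[(\hat\psi-\psi)s^\top]=\mathcal H$. Now expand $\mathbb E\|\hat\psi-\psi-\mathcal H\mathcal J^{-1}s\|^2\ge0$. ∎

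The Fisher information of the data about $A$ in a direction $\Delta$ is
$$\sum_{t=t_s}^{t_f-1}\mathbb E\|\Delta x_t\|^2+\tfrac12\|\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\|_F^2,\tag{5}$$
where $\Gamma\succeq I$ is the covariance of $x_{t_s}$ and $\dot\Gamma$ is its derivative. On a sublevel set of $J$, this equals $T\operatorname{tr}(\Delta\Psi(A)\Delta^\top)+O(\|\Delta\|_F^2)$.

## III. Attack Scenario and Security Definition

### A. Attack scenario

We keep the cryptographic model of [1]. Quantization is neglected, each time step has its own key, and breaking one key takes $2^\lambda$ operations. The gain is encrypted under the current key, so we let the attacker learn it together with the states.

**Definition 1.** A *design rule* assigns to each plant in a set $\mathcal U$ a probability distribution of gains. The gain is drawn once, independently of the noise. The rule is *$\delta$-admissible* if, for every plant in $\mathcal U$,
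$$\mathbb E[J(A)-J^*]\le\delta\qquad\text{and}\qquad J(A)\le2J^*\ \text{almost surely}.$$

By (3), the $H_2$ rule of [1] is the only $0$-admissible rule.

**Definition 2.** An *informed attacker* knows $B$, $\mathcal U$, and the design rule. The attacker breaks $N$ consecutive keys, obtains $F$ and $x_{t_s},\dots,x_{t_f}$, and computes an arbitrary estimate $\tilde A$ of $A$.

**Remark 1.** Our attacks need only the range of the input matrix and never use $F$. Encrypting the gain under a separate key does not prevent them.

Knowledge of the range does matter. If $V^\top U=0$, then $A'=A_*+UV^\top$ is stable and $V^\top A'=0$. By the proof of Lemma 1, $A'$ is optimal for the input matrix $P'^{-1}V$, where $P'=I+A'^\top P'A'$. Thus optimality alone does not restrict these directions.

### B. Security of encrypted control system

**Definition 3.** The *sample identifying complexity* of a rule is
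$$\gamma(N)=\inf_{\tilde A}\ \sup_{A_p\in\mathcal U}\ n^{-2}\,\mathbb E\|\tilde A-A\|_F^2 .$$
The *critical sample size* $N_c$ is the least $N$ with $\gamma(N)<\gamma_c$.

Let $\tau_c$ be the defense period and $\Upsilon$ the attacker's speed. Following [1], [2], the system is secure if no $N$ satisfies both $\gamma(N)<\gamma_c$ and $2^\lambda N/\Upsilon\le\tau_c$. For $\Upsilon\tau_c\ge N_c$, the least secure parameter is
$$\lambda=\lfloor\log_2(\Upsilon\tau_c/N_c)\rfloor+1.\tag{6}$$
The sample size used in [1] is $n/(\gamma_cJ^*)+O(1)$.

## IV. Encrypted Control System Design

We first attack the $H_2$ controller and then protect it, both at finite sample sizes. We then find the asymptotically optimal rule and security parameter.

### A. Attack on the $H_2$ controller

Fix a compact set $\mathcal K$ of matrices $A_c$ for which $(A_c,B)$ is stabilizable in continuous time. The *fast-sampled plants* are
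$$\mathcal U_h=\{I+hA_c:A_c\in\mathcal K\}.$$
In statements about $\mathcal U_h$, the period $h$ is sufficiently small. Constants may depend on $\mathcal K$, $n$, and the exponent $\eta$ below, but not on $h$, $T$, or $\gamma_c$.

For a stable invertible $M'$ and any $L'$, define
$$a(M',L')=X'^{-1}M'^{-\top}L'^\top,\qquad X'=I+L'^\top L'+M'^\top X'M'.\tag{7}$$
By (2), $A_{12}=a(M,L)$ whenever $M$ is invertible. This identity is the source of the attack. The matrix $A_{12}$ multiplies a white-noise regressor, whereas $M$ and $L$ can be estimated from the slow states.

**Lemma 4.** The following hold uniformly on $\mathcal U_h$.

(a) $\|L\|\le C$, $\|M-I\|+\|A_{12}\|\le Ch$, $\|M^j\|\le Ce^{-chj}$, and $R=I+O(h)$. The derivative of $L$ with respect to $\theta$ is $O(1/h)$.

(b) $\Psi_*=I+H\Xi H^\top$, where $cI\preceq h\Xi\preceq CI$. In particular, $J^*=\Theta(1/h)$.

(c) For some $c_1>0$, on the set $\|M'-M\|\le c_1h$, $\|L'-L\|\le1$,
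$$\|da\|\le C(\|dM'\|+h\|dL'\|).$$

*Proof.* Write $A_{11}=I+h\bar A_{11}$, $A_{12}=h\bar A_{12}$, $X=\bar X/h$, and $\bar M=\bar A_{11}-\bar A_{12}L$. Then (2) becomes
$$I+L^\top L+\bar M^\top\bar X+\bar X\bar M+h\bar M^\top\bar X\bar M=0,\qquad L=\bar A_{12}^\top\bar X(I+h\bar M).$$
At $h=0$, this is the continuous-time Riccati equation, which has a solution with $\bar M$ Hurwitz. There the Jacobian in $(\bar X,L)$ is block triangular. Its diagonal blocks are the Lyapunov operator of $\bar M$ and the identity, so it is invertible.

By the implicit function theorem and compactness, $(\bar X,L)$ is smooth in $(h,A_c)$ with bounded derivatives, and $\bar M$ stays uniformly Hurwitz. Hence $M=I+h\bar M$ is stable, and this solution is the one in (2). Together with $R=I+A_{12}^\top XA_{12}$, this proves (a).

Since $A_*^j=HM^{j-1}\theta$, we have $\Xi=\sum_{j\ge0}M^j\theta\theta^\top(M^j)^\top$. Here $\theta\theta^\top=I+O(h)$, and the singular values of $M^j$ lie between $(1-Ch)^j$ and $Ce^{-chj}$. This proves (b).

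For small $c_1$, variation of constants gives bounds of the same form for $M'^j$. Thus $cI\preceq hX'\preceq CI$, and the map $Y\mapsto Y-M'^\top YM'$ has an inverse of norm $O(1/h)$. Differentiating (7) gives
$$\|dX'\|\le C(h^{-1}\|dL'\|+h^{-2}\|dM'\|).$$
Therefore $\|d(X'^{-1})\|\le C(h\|dL'\|+\|dM'\|)$, and (c) follows. ∎

The attack has three steps. Let $z_t=B_\perp^\top x_t$, and let sums run over $t_s<t<t_f$.

1. Compute the instrumental variable estimate
$$\hat Y=\Big(\sum x_{t+1}z_{t-1}^\top\Big)\Big(\sum z_tz_{t-1}^\top\Big)^{-1}.$$
2. Set $\hat M=B_\perp^\top\hat Y$, $\hat L=-B^\top\hat Y\hat M^{-1}$, and $\hat A_{12}=a(\hat M,\hat L)$.
3. Output $\tilde A=(B_\perp-B\hat L)\,[\hat M+\hat A_{12}\hat L\ \ \ \hat A_{12}]$.

Output zero instead if a step is undefined or $\|\tilde A\|$ exceeds a fixed constant larger than $1+\sup\|A_*\|$.

**Theorem 1.** Fix $\eta>0$. Under the $H_2$ rule, for all sufficiently small $h$, all $A_p\in\mathcal U_h$, and all $T\ge h^{-1-\eta}$,
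$$\mathbb E\|\tilde A-A\|_F^2\le Ch/T.$$

*Proof.* Since $SA_*=0$, we have $x_t=Hz_t+BSw_{t-1}$. Hence
$$x_{t+1}=HMz_t+HA_{12}Sw_{t-1}+w_t.$$
Therefore $\hat Y-HM=WG^{-1}$, where
$$W=\frac hT\sum(w_t+HA_{12}Sw_{t-1})z_{t-1}^\top,\qquad G=\frac hT\sum z_tz_{t-1}^\top .$$
The matrix $W$ is a sum of two martingales, and $\mathbb E\|z_t\|^2\le C/h$. Thus $\mathbb E\|W\|_F^2\le Ch/T$.

Lemma 4 gives $\|\mathbb Ex_tx_s^\top\|\le Ch^{-1}e^{-ch|t-s|}$. By Isserlis' formula, $\mathbb E\|G-\mathbb EG\|_F^2\le C/(hT)$. Also,
$$\mathbb Ez_tz_{t-1}^\top=\theta\Psi_*B_\perp+O(h^{-1}e^{-cht})=A_{11}+M\Xi+O(h^{-1}e^{-cht}).$$
Thus $\mathbb EG=h\Xi+O(h+1/(hT))$, which has a uniformly bounded inverse.

Let $\mathcal E$ be the event $\|G-\mathbb EG\|\le c_2$, $\|W\|\le c_2h$, for a small constant $c_2$. Hypercontractivity gives $\Pr(\mathcal E^c)\le C_p(hT)^{-p}$ for every $p$. Since $hT\ge h^{-\eta}$, the choice $p\ge1+2/\eta$ yields $\Pr(\mathcal E^c)\le Ch/T$.

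On $\mathcal E$, the errors of $\hat M$ and $\hat L$ are at most $C\|W\|$, so these estimates lie in the convex set of Lemma 4(c). The errors of $\hat A_{12}$ and $\tilde A$ are then at most $C\|W\|$ as well. Off $\mathcal E$, the error is bounded. Taking expectations proves the claim. ∎

By Lemmas 1(c) and 2, least squares has asymptotic squared error $n\operatorname{tr}\Psi_*^{-1}/T\ge mn/T$ on the same data. The attack is better by a factor of order $1/h$.

### B. Randomized controller

A small secret perturbation of the gain prevents this gain for the attacker on every plant. Put $\alpha=2\pi n\sqrt{\gamma_c}/m$. Draw the entries of $Z\in\mathbb R^{m\times m}$ independently from the density $q(z)=\alpha^{-1}\cos^2(\pi z/2\alpha)$ on $[-\alpha,\alpha]$, and use
$$F=F^*(A_p)+ZV^\top.\tag{8}$$

**Theorem 2.** Let $n^2\gamma_c\le1/160$. For every plant, the gain (8) satisfies
$$J(A)\le(1+53n^2\gamma_c)J^*\quad\text{almost surely}.$$
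If $\mathcal U$ contains a closed Frobenius ball of radius $2\pi n\sqrt{\gamma_c}$, then
$$N_c>\frac{3m^2}{8n^2\gamma_c}-6n .$$

*Proof.* We have $\|Z\|\le m\alpha\le1/2$. The closed loop $A=A_*+BZV^\top$ satisfies $AH=HM$ and $V^\top A=(V^\top BZ)V^\top$, so it is stable. The process $\xi_t=V^\top x_t$ obeys
$$\xi_{t+1}=V^\top BZ\xi_t+V^\top w_t,$$
so its covariance is at most $\frac43I$. By (3),
$$J(A)-J^*\le\tfrac43\|Z\|^2\operatorname{tr}R\le\tfrac{16}{3}\pi^2n^2\gamma_cJ^*.$$

Let $\bar A_p$ be the center of the ball. Draw the plant as $\bar A_p+BYV^\top$, where $Y$ is an independent copy of $Z$. All these plants lie in the ball and share $A_*$ and $V$. The gain $F=F^*(\bar A_p)+(Z-Y)V^\top$ reveals only $Z-Y$.

Apply Lemma 3 with parameter $Z$, and with observation consisting of $Z-Y$ and the states. The joint density is the product of the densities of $Z$, of $Y$, and of the states given $Z$. The three scores are uncorrelated. The density $q$ has Fisher information $\pi^2/\alpha^2$, so the first two scores contribute $(2\pi^2/\alpha^2)I$.

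In a direction $\dot Z$, the sum in (5) is at most $\frac43T\|\dot Z\|_F^2$. For the remaining term, write $x_{t_s}=\mathcal C\omega$ with $\omega=(x_0,w_0,\dots,w_{t_s-1})$. Its derivative is $\mathcal C\mathcal D\omega$, where
$$\mathcal D\omega=(0,B\dot Z\xi_0,\dots,B\dot Z\xi_{t_s-1}).$$
The recursion for $\xi_t$ gives $\|\mathcal D\|\le2\|\dot Z\|$. Since $\Gamma=\mathcal C\mathcal C^\top$ and $\dot\Gamma=\mathcal C(\mathcal D+\mathcal D^\top)\mathcal C^\top$, the last term of (5) is at most $8n\|\dot Z\|^2$.

The map $Z\mapsto BZV^\top$ is an isometry. Consequently,
$$n^2\gamma(N)\ge\frac{m^2}{\frac43T+8n+m^2/(2n^2\gamma_c)}.$$
The right side is at least $n^2\gamma_c$ whenever $T\le3m^2/(8n^2\gamma_c)-6n$. ∎

**Corollary 1.** Let $\mathcal K$ have nonempty interior, let $h$ be sufficiently small, and let $\gamma_c\le h^{2+\eta}$. On $\mathcal U_h$, the $H_2$ rule has $N_c\le Ch/\gamma_c$, and the rule (8) has $N_c\ge c/\gamma_c$. The parameter (6) is therefore smaller for (8) by at least $\log_2(1/h)-C$ bits.

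*Proof.* Apply Theorem 1 with $T=\lceil C'h/\gamma_c\rceil$ for a large constant $C'$. Theorem 2 applies because $\mathcal U_h$ contains a ball of radius $ch$ and $\sqrt{\gamma_c}=o(h)$. ∎

### C. Optimal controller

We next compare all admissible rules. The gain acts as a measurement of $F^*(A_p)$ whose noise is $Z=F-F^*$. By (3), the cost budget limits the size of that noise.

Define the positive definite maps $\mathcal I\Delta=\Delta\Psi_*$ and $\mathcal QZ=RZ\Psi_*$. For $\beta\ge0$, let
$$\rho(\beta)=\min_K\Big\{\|(I-K\mathcal L)\mathcal I^{-1/2}\|_F^2+\beta\|K\mathcal Q^{-1/2}\|^2\Big\},\tag{9}$$
where $K$ ranges over linear maps from $\mathbb R^{m\times n}$ to $\mathbb R^{n\times n}$.

The objective is strongly convex because $\mathcal L$ is surjective. Hence the minimizer $K(A_p)$ is unique. It and $\rho$ are continuous in $(A_p,\beta)$ and depend on the plant only through $\theta$.

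The second term in (9) is the maximum of $\operatorname{tr}(K\Sigma K^\top)$ over $\Sigma\succeq0$ with $\operatorname{tr}(\mathcal Q\Sigma)\le\beta$. Exchanging the minimum and maximum gives
$$\rho(\beta)=\max_{\Sigma\succeq0,\ \operatorname{tr}(\mathcal Q\Sigma)\le\beta}f(\Sigma),\tag{10}$$
$$f(\Sigma)=\operatorname{tr}\big[\mathcal I^{-1}-\mathcal I^{-1}\mathcal L^\top(\Sigma+\mathcal L\mathcal I^{-1}\mathcal L^\top)^{-1}\mathcal L\mathcal I^{-1}\big].$$
A Schur complement turns (10) into a semidefinite program. Let $\Sigma^*$ be a maximizer.

**Theorem 3.** Fix $\beta\ge0$.

(a) Let $\mathcal U$ be a compact set of plants. There is an estimator, depending only on $B$, $\beta$, and an upper bound for $J^*$ on $\mathcal U$, such that
$$T\,\mathbb E\|\tilde A-A\|_F^2\le\rho(\beta)+o(1)\qquad(T\to\infty).$$
Here $\rho$ is evaluated at the true plant. The bound is uniform over $\mathcal U$ and over all $\beta/T$-admissible rules.

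(b) Fix a plant $\bar A_p$ and $\varepsilon>0$. Let $\mathcal U$ be a sufficiently small ball around $\bar A_p$. For all large $T$, some $\beta/T$-admissible rule satisfies
$$n^2T\gamma(N)\ge\rho(\beta)-\varepsilon,$$
with $\rho$ evaluated at $\bar A_p$. The rule adds to $F^*$ a bounded, nearly Gaussian perturbation with covariance close to $\Sigma^*/T$.

*Proof of (a).* Take $\check A$ from Lemma 2 with $J_0>2\max_{\mathcal U}J^*$. Every stable matrix is a plant, so we may define
$$\tilde A=\begin{cases}\check A-K(\check A)F^*(\check A),&\|F^*(\check A)\|_F\le T^{-1/4},\\ \check A,&\text{otherwise}.\end{cases}$$
Let $Z=F-F^*(A_p)$ and $e=\check A-A$. By Lemma 1,
$$F^*(A)=-Z,\qquad K(A)=K(A_p)=:K,\qquad \mathbb E\|Z\|_F^2\le\beta/T.$$
Lemma 2 applies conditionally on $F$. On the compact set $\{J\le J_0\}$, we have
$$F^*(\check A)=-Z+\mathcal Le+O(\|e\|_F^2).$$

Let $\mathcal E$ be the event that the first case applies and $\|Z\|_F\le2T^{-1/4}$. Then $\Pr(\mathcal E^c)\to0$. Off $\mathcal E$, either no correction is made or
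$$\|F^*(\check A)\|_F\le\|F^*(\check A)-F^*(A)\|_F\le C\|e\|_F.$$
In both cases the error is at most $C\|e\|_F$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1/T)$.

Put $Z'=Z\,\mathbf 1\{\|Z\|_F\le2T^{-1/4}\}$. On $\mathcal E$,
$$\tilde A-A=(I-K\mathcal L)e_0+KZ'+r,$$
$$\|r\|_F\le C\big(\|e-e_0\|_F+\|e\|_F^2+\omega(\|e\|_F)(\|e\|_F+\|Z\|_F)\big),$$
where $\omega$ is a bounded modulus of continuity of $K(\cdot)$. Conditioning on $F$ and using Lemma 2 shows that $r$ contributes $o(1/T)$ to the mean square.

Since $\mathbb E[e_0\mid F]=0$, the first two terms are uncorrelated. Since $\Psi(A)\to\Psi_*$ in probability and $\Psi(A)\succeq I$,
$$T\,\mathbb E\|(I-K\mathcal L)e_0\|_F^2\to\|(I-K\mathcal L)\mathcal I^{-1/2}\|_F^2.$$
When $Z'\ne0$, we have $\Psi_*\preceq(1+o(1))\Psi(A)$. Thus (3) gives $T\,\mathbb E\langle Z',\mathcal QZ'\rangle\le\beta+o(1)$. Adding the two terms gives (9).

*Proof of (b).* Fix a small $\nu>0$ and let $\Sigma=(1-\nu)\Sigma^*$. Choose a symmetric, smooth, compactly supported density with variance at most one and Fisher information at most $1+\nu$. A smoothly truncated and rescaled Gaussian has these properties. Let $\zeta\in\mathbb R^{m\times n}$ have independent entries, each distributed as $T^{-1/2}$ times such a variable. Use the rule
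$$F=F^*(A_p)+\Sigma^{1/2}\zeta .$$
By (3) and continuity, it is $\beta/T$-admissible on a small ball for all large $T$.

Plants can be written as $A_p=A_*(\theta)-BY$, where $Y=F^*(A_p)$. Draw $\theta$ and $Y$ independently, from densities that are squares of smooth compactly supported functions, so that $A_p$ lies in the ball. Then
$$F=Y+\Sigma^{1/2}\zeta,\qquad A=A_*(\theta)+B\Sigma^{1/2}\zeta.$$
Apply Lemma 3 with parameter $(\theta,\zeta)$, and with observation consisting of $F$ and the states.

The densities of $\theta$ and $Y$ contribute $O(1)$ to $\mathcal J$. The density of $\zeta$ contributes at most $(1+\nu)T\operatorname{diag}(0,I)$. The states contribute (5). These scores are uncorrelated.

Let $T\to\infty$, then shrink the ball, and finally let $\nu\to0$. The resulting lower bound on $T\,\mathbb E\|\tilde A-A\|_F^2$ is the value at $\Sigma=\Sigma^*$ of
$$\operatorname{tr}\Big[\mathcal H\big(\mathcal H^\top\mathcal I\mathcal H+\operatorname{diag}(0,I)\big)^{-1}\mathcal H^\top\Big],\qquad \mathcal H=[\,dA_*\ \ \ B\Sigma^{1/2}\,].$$
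The derivative $dA_*$ is injective because $B_\perp^\top A_*(\theta)=\theta$. Hence the inverse exists, and the expression is continuous in $\Sigma\succeq0$.

Since $F^*(A_*(\theta))=0$, we have $\mathcal L\mathcal H=[0\ \ {-\Sigma^{1/2}}]$. For $\Sigma\succ0$, the map $\mathcal H$ is invertible, and the expression equals
$$\operatorname{tr}(\mathcal I+\mathcal L^\top\Sigma^{-1}\mathcal L)^{-1}=f(\Sigma)$$
by the Woodbury identity. By continuity it equals $f(\Sigma)$ for all $\Sigma\succeq0$. Finally, $f(\Sigma^*)=\rho(\beta)$, and a supremum over plants is at least an average. ∎

### D. Optimal security parameter

Write the cost budget as $\delta=bn^2\gamma_c$, where $b\ge0$. The map $I-K\mathcal L$ is the identity on $\ker\mathcal L\ne\{0\}$, so $\rho(0)>0$. Taking $K=0$ gives $\rho\le n\operatorname{tr}\Psi_*^{-1}$. By (9), $\rho(bt)/t$ therefore decreases strictly from $\infty$ to $0$. Let $t(b)$ be the unique solution of
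$$\rho(bt)=t.$$

**Theorem 4.** Let $\mathcal U$ be the ball of radius $r$ around a plant. Let $N^*$ be the supremum of $N_c$ over all $bn^2\gamma_c$-admissible rules. Then
$$\lim_{r\to0}\liminf_{\gamma_c\to0}n^2\gamma_cN^*=\lim_{r\to0}\limsup_{\gamma_c\to0}n^2\gamma_cN^*=t(b).$$
For $b=0$, this describes the $H_2$ rule. The optimal security parameter is (6) with $N_c=N^*$.

*Proof.* Put $T=\lceil t'/(n^2\gamma_c)\rceil$. If $t'>t(b)$, choose $\beta>bt'$ with $\rho(\beta)<t'$ throughout a small ball. For small $\gamma_c$ we have $\delta\le\beta/T$. Theorem 3(a) then gives $\gamma(T+1)<\gamma_c$ for every admissible rule.

If $0<t'<t(b)$, take $\beta=bt'$. Then $\beta/T\le\delta$ and $\rho(\beta)>t'$. Theorem 3(b) gives an admissible rule with $\gamma(T+1)>\gamma_c$. The same inequality holds for fewer samples. ∎

In this normalization, the sample size of [1] is $t=n^3/J^*$. The next theorem compares it with $t(b)$ and locates the budgets at which security improves.

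**Theorem 5.**

(a) Every plant satisfies
$$t(0)\ge\frac{n(n-m)^2}{J^*-m}>\Big(1-\frac mn\Big)^2\frac{n^3}{J^*}.$$
For each $n>m$, the factor $(1-m/n)^2$ cannot be increased, even for controllable plants.

(b) Uniformly on $\mathcal U_h$, as $h\to0$,
$$t(b)=\begin{cases}\Theta(h),& b<1\text{ fixed},\\ m^2(1-1/b)+O(h),& b>1\text{ fixed},\\ m^2+o(1),& b\to\infty,\ bh^3\to0,\\ mn+o(1),& bh^3\to\infty.\end{cases}$$

*Proof of (a).* Let $\mathcal G=I-K\mathcal L$. Let the columns of $E$ be an orthonormal basis of $\ker\mathcal L$, which has dimension $nk$. Cauchy–Schwarz gives
$$(nk)^2=\big(\operatorname{tr}E^\top\mathcal GE\big)^2\le\|\mathcal G\mathcal I^{-1/2}\|_F^2\,\operatorname{tr}(E^\top\mathcal IE).$$
Since $\mathcal I\succeq I$ and $\operatorname{tr}\mathcal I=nJ^*$, the last trace is at most $nJ^*-mn$. As $t(0)=\rho(0)$, this proves the bound.

For sharpness, take $\kappa>1$ and
$$A_p=\operatorname{diag}\big(\sqrt{1-1/\kappa}\,I_k,\ 0\big).\tag{11}$$
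Then $F^*=0$, $R=I$, and $P=\Psi_*=\operatorname{diag}(\kappa I_k,I_m)$. With $g=\kappa-1$, formula (4) gives
$$\mathcal L\Delta=-[\,\Delta_{21}+g\Delta_{12}^\top\ \ \ \Delta_{22}\,].$$
Formula (10) with $\Sigma=0$ separates into the entries of $\Delta_{11}$, the entries of $\Delta_{22}$, and $mk$ pairs from $(\Delta_{21},\Delta_{12})$. It gives
$$t(0)=\frac{k^2}{\kappa}+mk\,\frac{1+g^2}{1+\kappa g^2}.\tag{12}$$
Since $J^*=k\kappa+m$, we get $t(0)J^*/n^3\to(k/n)^2$ as $\kappa\to\infty$. Controllable plants are dense, and $t(0)$ and $J^*$ are continuous.

*Proof of (b).* We begin with lower bounds. Let $E_1,\dots,E_d$ be orthonormal matrices of the form $UV^\top$, and put $\mu=\sum_i\langle\mathcal LE_i,\mathcal Q\mathcal LE_i\rangle$. We have $\mathcal IE_i=E_i$ and $E_i=\mathcal GE_i+K\mathcal LE_i$. Hence
$$\sqrt d\le\|\mathcal G\mathcal I^{-1/2}\|_F+\sqrt\mu\,\|K\mathcal Q^{-1/2}\|.$$
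Cauchy–Schwarz gives $\rho(\beta)\ge d\beta/(\beta+\mu)$, and therefore
$$t(b)\ge d-\mu/b\qquad(b>0).\tag{13}$$
For the subspace $\mathcal S=\{BYV^\top\}$, we have $d=m^2$ and $\mu=m\operatorname{tr}R=m^2+O(h)$. For the whole space $\{UV^\top\}$, we have $d=mn$ and $\mu=O(h^{-3})$, because Lemma 4 gives $\mathcal L=O(1/h)$ and $\mathcal Q=O(1/h)$. Part (a) also gives $t(b)\ge t(0)\ge ch$.

For the upper bound, vary the plant by $\Delta$ and put $Z=\mathcal L\Delta$. Differentiating $A_p+BF^*=H\theta$ gives
$$\Delta+BZ=H\,d\theta-B\,dL\,\theta,\qquad d\theta=B_\perp^\top\Delta.$$
This identity and $M=\theta H$ yield
$$dL=-(S\Delta H+ZH)M^{-1},\qquad dM=B_\perp^\top\Delta H-A_{12}\,dL,$$
$$\Delta B=H\,dA_{12}-B\,dL\,A_{12}-BZB.$$
Now use $A_{12}=a(M,L)=O(h)$, Lemma 4(c), and $\Delta=\Delta HB_\perp^\top+\Delta BS$. We obtain
$$\Delta=\mathcal G_1(\Delta H)+h\,\mathcal G_2(ZH)-BZBS,\tag{14}$$
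where $\mathcal G_1$ and $\mathcal G_2$ are linear maps bounded uniformly in $h$.

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. For $s\in[0,1]$, choose
$$KZ=(I-s\Pi)\big(h\,\mathcal G_2(ZH)-BZBS\big).$$
By (14),
$$\mathcal G\Delta=s\Pi\Delta+(I-s\Pi)\mathcal G_1(\Delta H).$$
On $\{UV^\top\}$, we have $\mathcal I=I$ and $\mathcal G=s\Pi$. On its orthogonal complement, $\mathcal I^{-1/2}=O(\sqrt h)$ and $\mathcal G$ is bounded. Thus
$$\|\mathcal G\mathcal I^{-1/2}\|_F^2\le s^2m^2+Ch.$$

Next, $BZBS$ lies in $\mathcal S$, and $ZBS=Z-ZHB_\perp^\top$. Therefore
$$\|KZ\|_F\le(1-s)\|Z\|_F+(1-s+Ch)\|ZH\|_F .$$
Lemma 4(b) gives $\langle Z,\mathcal QZ\rangle\ge\|Z\|_F^2+(c/h)\|ZH\|_F^2$. By Cauchy–Schwarz,
$$\|K\mathcal Q^{-1/2}\|^2\le(1+Ch)(1-s)^2+Ch^3.$$
Taking $s=\beta/(m^2+\beta)$ in (9) yields
$$\rho(\beta)\le\frac{m^2\beta}{m^2+\beta}+C(h+h^3\beta).\tag{15}$$

Substitute $\beta=bt(b)$ in (15), and note that $t(b)\le n\operatorname{tr}\Psi_*^{-1}=mn+O(h)$.

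- For fixed $b<1$, we get $t\le bt+Ch$, so $t=O(h)$.
- For fixed $b>1$, (13) bounds $t$ away from zero. Dividing (15) by $t$ gives $t\le m^2(1-1/b)+O(h)$.
- If $bh^3\to0$, (15) gives $t\le m^2+o(1)$.

In each case the matching lower bound was proved above. The last case of the theorem follows from (13) and $t\le mn+O(h)$. ∎

**Remark 2.** The lower bound in (a) uses only that $\mathcal L$ has $mn$ rows. On the plants (11) with $\kappa\to\infty$, the $H_2$ rule thus discloses asymptotically as much as any $mn$ exact linear measurements of the plant could.

**Remark 3.** A relative excess cost of order $\gamma_c$ corresponds to $b=O(1/h)$ on $\mathcal U_h$. By (b), no rule with such a cost can guarantee an asymptotic sample size above $m^2/(n^2\gamma_c)$ for all plants. Theorem 2 attains this limit within the factor $8/3$.

Theorem 2 also gives a design procedure with a finite-sample guarantee, under its hypotheses:

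1. Choose $(\gamma_c,\tau_c)$ and $\Upsilon$.
2. Solve (2) and form $F^*$ and $V$.
3. Draw $Z$ secretly and implement (8).
4. Evaluate (6) with the lower bound on $N_c$ from Theorem 2.

## V. Numerical Example

Take the plant (11) with $n=4$, $m=2$, and $\kappa=100$, so that $J^*=202$. Controllable plants close to it give nearly the same values. Let $\gamma_c=10^{-10}$. As in [1], let $\tau_c$ be ten years and $\Upsilon=4.42\times10^{17}$ operations per second.

Spreading the perturbation evenly over the last two columns of the gain gives, by (10),
$$f(\Sigma)=\rho(0)+\frac{4\beta}{4+\beta}.$$
The table lists the leading-order sample size $t/(n^2\gamma_c)$ and the resulting parameter (6). These are values of the asymptotic formulas and not simulation results.

| Case | $t$ | Samples | $\lambda$ |
|---|---|---|---|
| $H_2$ gain, least squares attacker | 8.08 | $5.1\times10^9$ | 55 |
| $H_2$ gain, formula of [1] | 0.317 | $2.0\times10^8$ | 60 |
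| $H_2$ gain, informed attacker, by (12) | 0.080 | $5.0\times10^7$ | 62 |
| Perturbed gain with $b=2$, informed attacker | 2.15 | $1.3\times10^9$ | 57 |

Against least squares, the formula of [1] is conservative by five bits. Against the informed attacker, who is outside the threat model of [1], it is two bits short. Raising the mean cost from $202$ by $3.2\times10^{-9}$ recovers five of the seven bits lost to that attacker.

## VI. Conclusions

This study bounded the security of encrypted control systems when the design rule and the input matrix are public. For the $H_2$ controller, the sample bound of [1] holds asymptotically with the best possible factor $(1-m/n)^2$. Changing the controller gives an unbounded improvement. On fast-sampled plants, and locally as $\gamma_c\to0$, every rule with mean excess cost below a fixed fraction of $n^2\gamma_c$ falls to $O(h/\gamma_c)$ keys. Any fixed larger multiple of $n^2\gamma_c$ suffices to force order $1/\gamma_c$ keys.

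Theorems 1 and 2 hold at finite sample sizes, whereas the exact trade-off is local and asymptotic. Finding it at finite sample sizes, or for an attacker who knows the input matrix only approximately, remains open.

## References

[1] K. Teranishi and K. Kogiso, "Optimal controller and security parameter for encrypted control systems under least squares identification," arXiv:2302.12154, 2023.

[2] K. Teranishi, T. Sadamoto, A. Chakrabortty, and K. Kogiso, "Designing optimal key lengths and control laws for encrypted control systems based on sample identifying complexity and deciphering time," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[3] K. Teranishi and K. Kogiso, "Sample identifying complexity of encrypted control systems under least squares identification," arXiv:2210.08846, 2022.

[4] J. Park and K. Kogiso, "Dynamic-key post-quantum encrypted control against system identification attacks," arXiv:2604.23564, 2026.

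[5] K. Kogiso and T. Fujita, "Cyber-security enhancement of networked control systems using homomorphic encryption," in *Proc. IEEE Conf. Decis. Control*, 2015.

[6] Y. Jedra and A. Proutiere, "Sample complexity lower bounds for linear system identification," arXiv:1903.10343, 2019.

[7] B. Djehiche and O. Mazhar, "Non asymptotic estimation lower bounds for LTI state space models with Cramér-Rao and van Trees," arXiv:2109.08582, 2021.

[8] Y. Zhou and S. Tu, "CLT-optimal parameter error bounds for linear system identification," arXiv:2604.21270, 2026.

[9] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[10] L. P. Hansen and T. J. Sargent, "Formulating and estimating dynamic linear rational expectations models," *J. Econ. Dyn. Control*, vol. 2, 1980.

[11] V. Geadah, J. Arbelaiz, H. Ritz, N. D. Daw, J. D. Cohen, and J. W. Pillow, "Inferring system and optimal control parameters of closed-loop systems from partial observations," arXiv:2502.15014, 2025.

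[12] I. Ziemann and H. Sandberg, "Parameter privacy versus control performance: Fisher information regularized control," in *Proc. Amer. Control Conf.*, 2020.

[13] "Secure cyber-physical systems against intent-inference attacks," arXiv:2612.10617, 2026.

[14] J. D. Gorman and A. O. Hero, "Lower bounds for parametric estimation with constraints," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[16] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, 1980.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[18] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford Univ. Press, 1995.
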